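# Beyond Real-Valued Objectives in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Which rankings of return distributions does dynamic programming optimize exactly? For rankings given by a continuous real-valued functional, Marthe, Garivier and Vernade showed that, in finite-horizon undiscounted problems, the answer is the exponential utilities. Backward induction, however, only compares distributions, and needs neither numerical values nor continuity. We classify all the Borel total preorders on finitely supported distributions that it optimizes. Each of them compares a finite or infinite sequence of moments $\mathbb E[Z^m e^{\lambda Z}]$ lexicographically. A finite sequence can be followed by only two kinds of tie-breaking. The first reads one tail atom by atom, up to a cutoff. The second rewards or penalizes Gauss quadratures according to the shape of their support. As a corollary, removing continuity from the theorem on functionals adds only the worst case and the best case.

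## 1 Introduction

Distributional Reinforcement Learning (DistRL) propagates the whole law of the return through a Markov Decision Process (MDP). Marthe et al. (2023) asked which functionals of that law can be maximized by acting greedily in this recursion. They called them *Bellman optimizable*, and showed that the $W_1$-continuous ones are equivalent to exponential utilities.

Their answer leaves a gap between evaluation and planning. Dynamic programming evaluates whole families of moments $\mathbb E[Z^m e^{\lambda Z}]$ (Rowland et al., 2019; Marthe et al., 2023), but only families with a single member appear in planning. The reason is that the objective is required to be one number, which the algorithm itself never requires. For instance, it correctly maximizes the mean and then minimizes the variance among mean-optimal policies. No real-valued functional represents this ranking.

We therefore consider two questions:

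- (i) Which rankings of return distributions are optimized exactly by backward induction?
- (ii) Which of them are given by a real-valued functional, continuous or not?

Theorem 1 answers (i) by an explicit list, for finitely supported rewards. Its only regularity assumption is Borel measurability. In particular, it does not assume that more reward is better. The list contains the Bellman-closed families above, together with rules that depend on the support of the return. Corollary 1 answers (ii).

## 2 Background

Let $\mathscr P$ be the set of finitely supported probability laws on $\mathbb R$. We write $\mu\{x\}$ for the mass of $\mu$ at $x$, $\mu(f)$ for $\int f\,d\mu$, and $\tau_c$ for translation by $c$. We consider finite-horizon, undiscounted tabular MDPs with transitions $p_h$ and reward laws $\varrho_h(s,a)\in\mathscr P$. Under a deterministic Markov policy $\pi$, the return from $(s,a)$ at step $h$ has a law $\eta_h^\pi(s,a)\in\mathscr P$.

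### 2.1 Distributional planning

Starting from $\nu_{H+1}(s)=\delta_0$, exact distributional planning computes

$$\eta_h(s,a)=\varrho_h(s,a)*\sum_{s'}p_h(s,a,s')\,\nu_{h+1}(s'),\qquad \nu_h(s)=\text{a best law among }(\eta_h(s,a))_a. \tag{1}$$

It is correct when "best" refers to an exponential utility $U_\lambda(\mu)=\lambda^{-1}\log\mu(e^{\lambda\,\cdot})$ (Howard and Matheson, 1972). We let $U_0$ be the mean, and $U_{-\infty}$ and $U_{+\infty}$ the minimum and maximum of the support.

### 2.2 Beyond functionals

A *preference* is a total preorder $\succeq$ on $\mathscr P$, with strict part $\succ$ and ties $\sim$. It is *Borel* if, for each $m$, the condition $\sum_{i\le m}p_i\delta_{x_i}\succeq\sum_{i\le m}q_i\delta_{y_i}$ defines a Borel set of parameters $(p,x,q,y)$.

**Definition 1.** A preference is *Bellman optimizable* if, in every MDP and for every choice among tied best laws in (1), $\eta_h(s,a)\succeq\eta_h^\pi(s,a)$ for all $h,s,a,\pi$.

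**Lemma 1.** *A preference is Bellman optimizable if and only if $\mu\succeq\nu$ implies both:*

- *Independence: $t\mu+(1-t)\rho\succeq t\nu+(1-t)\rho$ for all $\rho\in\mathscr P$ and $t\in[0,1]$;*
- *Translation: $\tau_c\mu\succeq\tau_c\nu$ for all $c\in\mathbb R$.*

Necessity is Lemma 2 of Marthe et al. (2023), restated for preferences. This form of independence is weaker than the one used in lexicographic utility theory, because mixing may turn a strict preference into a tie. The worst case $U_{-\infty}$ is an example. Most of the work below goes into understanding such ties.

## 3 Ladders and Tie-Breaking Rules

**Ladders.** Let $n\in\{1,2,\dots,\infty\}$. A *ladder of order $n$* is a sequence of pairs $(\lambda_k,\varepsilon_k)\in\mathbb R\times\{-1,1\}$, for $1\le k<n$. Set $\lambda_0=0$ and

$$f_k(x)=x^{m_k}e^{\lambda_kx},\qquad m_k=\#\{0\le j<k:\lambda_j=\lambda_k\},$$

so that $f_0=1$. Two laws are *matched* if $\mu(f_k)=\nu(f_k)$ for all $k<n$. A preference *follows the ladder* if $\mu\succ\nu$ whenever $\varepsilon_k\mu(f_k)>\varepsilon_k\nu(f_k)$ at the first index where these integrals differ.

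The ladder $(0,+),(0,-)$ maximizes the mean and then minimizes the variance. Continuing with alternating signs gives the moment optimality of Jaquette (1973). Different values of $\lambda$ may be interleaved freely.

An infinite ladder separates all laws. For a finite one, it remains to rank matched laws, and we describe two ways of doing so.

**Tail rules.** The *first difference* of $\mu\ne\nu$ is the smallest $x$ with $\mu\{x\}\ne\nu\{x\}$. Write $\mu<_{\rm lex}\nu$ if $\mu\{x\}<\nu\{x\}$ at that point. The *leximin* order prefers $\mu$ in this case. The following object allows the comparison to stop early.

**Definition 2.** A *cutoff of order $n$* assigns to each nonempty finite $S\subset\mathbb R$ a set $X(S)\subset[\min S,\infty)$, either empty or a right half-line, such that:

- **(X1)** $X(S+c)=X(S)+c$, and $X(S)\subset X(T)$ whenever $S\subset T$.
- **(X2)** If $y\in X(S)$, then $X(S\cup\{y\})=X(S)$.
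- **(X3)** Let $y\in X(S)$, and let $T$ coincide with $S\cup\{y\}$ on $(-\infty,y]$. If $T$ has more than $n/2$ points in $X(S)$, and at least $n/2$ in its interior, then $X(T)=X(S)$.

Write $X(\mu)$ for $X(\operatorname{supp}\mu)$. Declare two distinct matched laws tied if their first difference lies in $X(\mu)\cap X(\nu)$, and rank them by leximin otherwise. A *tail rule* is a rule of this form, its reverse, or the mirror image of either under $x\mapsto-x$. Here are some examples.

| Cutoff $X(S)$ | What is compared |
|---|---|
| $[\min S,\infty)$ | the worst outcome |
| $(\min S+w,\infty)$, with $w\ge0$ | the atoms within distance $w$ of the worst outcome |
| $(x_k,\infty)$, with $x_k$ the $k$-th smallest point of $S$ (empty if there is none) | the $k$ lowest atoms and their masses |
| $\emptyset$ | the whole law |

**Gauss rules.** When $n$ is even, a class of matched laws contains at most one law with exactly $n/2$ atoms. This law is the Gauss quadrature of the class for $f_0,\dots,f_{n-1}$. Let $\beta$ be any translation-invariant function from finite sets to $\{-1,0,1\}$ such that $\beta(S)=0$ unless $|S|=n/2$. A *Gauss rule* ranks matched laws by $\beta(\operatorname{supp}\mu)$. The choice $\beta=0$, which is forced when $n$ is odd, leaves all matched laws tied.

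For example, one may compare the first three moments, and then favor two-point laws whose atoms are at a rational distance while penalizing all other two-point laws. Backward induction optimizes this preference exactly.

**Proposition 1.** *An infinite ladder, or a finite ladder followed by a tail rule or a Gauss rule, defines a Bellman optimizable preference.*

The proof is in Appendix B.

## 4 Planning

Our main result is that these constructions exhaust the possibilities.

**Theorem 1.** *A Borel preference on $\mathscr P$ is Bellman optimizable if and only if it is one of the following:*

1. *an infinite ladder;*
2. *a finite ladder followed by a tail rule;*
3. *a finite ladder followed by a Gauss rule.*

The proof, in Appendix C, has three stages.

- The strict comparisons that survive every mixture order a vector space of signed measures. Peeling off its Archimedean classes produces the ladder.
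- The remaining comparisons can be erased by mixing with a suitable background. Each background hides a set of outcomes, and we show that one of these sets is a half-line or the whole line.
- A half-line forces a tail rule, and the whole line forces a Gauss rule.

The theorem constrains the order in which criteria can be applied. Within a ladder, $\mathbb E[Z^me^{\lambda Z}]$ comes after the lower powers with the same $\lambda$, so every initial segment is Bellman closed. A support-dependent rule can only come last, and a tail rule reads only one tail. Thus "mean, then worst case" is optimizable, whereas "worst case, then mean" is not.

Very few of these preferences have a numerical representation.

**Corollary 1.** *Let $\Phi:\mathscr P\to\mathbb R$ induce a Borel preference. Then $\Phi$ is Bellman optimizable if and only if it is constant or a strictly monotone function of $U_\lambda$ for some $\lambda\in[-\infty,+\infty]$.*

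On finitely supported laws this contains Theorem 2 of Marthe et al. (2023), since $W_1$-continuity implies measurability and excludes $\lambda=\pm\infty$.

One may also require that a strict improvement at a reachable state always be a strict improvement overall. This amounts to *strict independence*: $\mu\succ\nu$ implies $t\mu+(1-t)\rho\succ t\nu+(1-t)\rho$ for all $\rho$ and all $t\in(0,1]$.

**Corollary 2.** *The Borel Bellman optimizable preferences satisfying strict independence are the ladders with no further tie-breaking, and the finite ladders followed by a tail rule with empty cutoff.*

## 5 Discussions and Related Work

**Lexicographic and ordinal dynamic programming.** Sufficient conditions for dynamic programming with preference orders go back to Mitten (1974) and Sobel (1975). Variance and higher moments were used as tie-breakers by Mandl (1971) and Jaquette (1973). Under strict independence, Hausner (1954) and Fishburn (1971) obtained lexicographic expected utility representations.

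The closest work in this direction is that of Shakerinava et al. (2025). They add a memorylessness axiom on sequences of abstract events, and derive finite-dimensional vector rewards with triangular multipliers. Finite ladders have this triangular form. For real returns, Theorem 1 identifies the utilities themselves, allows infinitely many levels, and dispenses with strict independence. We have not found Gauss rules in earlier work.

**Numerical characterizations.** Kupper and Schachermayer (2009) derive the entropic risk measures from law invariance and time consistency, assuming monotonicity, cash invariance and relevance. Mu et al. (2024) represent monotone additive statistics as mixtures of the $U_\lambda$. For uncertain transition kernels, Benyamine et al. (2026) characterize the risk measures compatible with dynamic programming under monotonicity or continuity. Corollary 1 assumes none of monotonicity, cash invariance and continuity.

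Our proofs use the classical theory of Chebyshev systems (Karlin and Studden, 1966). The distinction between tame and wild elements in Appendix C parallels Fritz's (2021) separation of ordered semifields into tropical and non-tropical types.

**The role of DistRL.** A finite ladder can be run with $n-1$ numbers per state. A Gauss rule also needs the support, but only while it has at most $n/2$ points. In contrast, infinite ladders and tail rules with empty cutoff have no ties. They cannot be decided from a fixed list of $K$ statistics that are continuous in the probabilities, since a simplex of dimension $K+1$ does not inject continuously into $\mathbb R^K$. In this sense, once rankings are allowed, keeping full distributions does enlarge what can be optimized.

**Discounting.** Suppose that a preference of Theorem 1 is also optimizable with a discount factor $\gamma\in(0,1)$. The scaling $x\mapsto\gamma x$ must then preserve $\succeq$. If $k$ were the first index with $\lambda_k\ne0$, linear independence would give two laws with the same first $k-1$ moments that $e^{\lambda_kx}$ and $e^{\gamma\lambda_kx}$ rank in opposite ways. Scaling would reverse a strict preference. Hence the ladder consists of ordinary moments.

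**Scope.** Measurability cannot be dropped: $\mu\mapsto\mu(g)$ is Bellman optimizable for every additive $g:\mathbb R\to\mathbb R$, including non-measurable ones. For a preference defined on all probability laws, Theorem 1 describes the restriction to $\mathscr P$, which need not determine the rest. For instance, the total mass of the atoms is affine and multiplicative under convolution, hence Bellman optimizable, yet it is constant on $\mathscr P$.

## 6 Conclusion

We have listed all the Borel rankings of finitely supported returns for which backward induction is exact. Each is built from Bellman-closed exponential moments and at most one final support-dependent rule. The corresponding classifications for vector rewards and for non-atomic returns are not settled here.

## Appendix A. Preliminary remarks

From now on, all measures other than Lebesgue measure are finitely supported.

### A.1 Exponential polynomials

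Given a ladder and a finite $k\le n$, let $E_k=\operatorname{span}(f_0,\dots,f_{k-1})$. Let $V_k$ be the space of signed measures $d$ with $d(f)=0$ for all $f\in E_k$. In particular, $V_1$ consists of the measures of total mass zero.

The space $E_k$ is the kernel of $\prod_{j<k}(\frac{d}{dx}-\lambda_j)$, so $E_k$ and $V_k$ are translation invariant. By Rolle's theorem, a nonzero element of $E_k$ has at most $k-1$ real zeros, counted with multiplicity.

Each set $B$ of $k$ points therefore has a Lagrange basis $(u_b)_{b\in B}$ in $E_k$. Put

$$e_B(x)=\delta_x-\sum_{b\in B}u_b(x)\delta_b\in V_k.$$

Then $e_B(x)=0$ for $x\in B$, and

$$d=\sum_xd\{x\}\,e_B(x)\qquad\text{for all }d\in V_k. \tag{2}$$

**Lemma 2.** *A nonzero $d\in V_k$ changes sign at least $k$ times. In particular, an infinite ladder separates all laws. For finite $n$:*

*(a) If $\mu<_{\rm lex}\nu$ are matched, with first difference $x$, then $\nu$ has more than $n/2$ atoms in $[x,\infty)$, and $\mu$ has at least $n/2$ atoms in $(x,\infty)$.*

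*(b) Let $z_0<\dots<z_n$, let $A$ be a finite set, and let $\mu$ charge every $z_i$ with $i$ odd (respectively, even). Some law $\mu'$ matched with $\mu$ has support $\operatorname{supp}\mu\cup\{z_0,\dots,z_n\}\cup A$. If $A\subset(z_0,\infty)$, it can be chosen with first difference $z_0$ and $\mu'>_{\rm lex}\mu$ (respectively, $\mu'<_{\rm lex}\mu$).*

*Proof.* Suppose that $d$ has $r<k$ sign changes. Take a nonzero $f\in E_{r+1}$ vanishing at $r$ points that separate the blocks of constant sign. These zeros are simple and there are no others, so $d(f)\ne0$, a contradiction.

Part (a) follows by counting the positive and negative atoms of $\nu-\mu$, whose first atom is positive.

For (b), some nonzero $d\in V_n$ is carried by the $z_i$, and its signs alternate. Choose it negative at the odd (respectively, even) indices. With $B=\{z_1,\dots,z_n\}$ and $t>0$ small, take $\mu'=\mu+td+t^2\sum_{x\in A}e_B(x)$. ∎

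### A.2 Measurability

"Measurable" means Lebesgue measurable. We use three classical facts (Kechris, 1995; Hewitt and Ross, 1963).

- Analytic sets, and hence countable Boolean combinations of them, are measurable.
- (Steinhaus) If $A\subset\mathbb R$ has positive measure, then $A+A$ contains an open interval, and $A\cap(A+c)$ has positive measure for all small $|c|$.
- A measurable homomorphism $\mathbb R\to GL_m(\mathbb R)$ is continuous, hence of the form $y\mapsto e^{yD}$.

**Lemma 3.** *(a) If a measurable $R\subset\mathbb R^2$ contains $(x,y)$ or $(y,x)$ for all $x,y$, then some section $\{x:(x,y)\in R\}$ has positive measure.*

*(b) A measurable additive semigroup $P$ with $P\cup-P=\mathbb R$ is $\mathbb R$, $[0,\infty)$ or $(-\infty,0]$.*

*Proof.* In (a), $R$ is not null, so Fubini's theorem applies. In (b), $P$ contains an interval by Steinhaus' theorem. Up to reflection, it therefore contains some $[M,\infty)$. If it also contains a negative number, it is $\mathbb R$. Otherwise it is $[0,\infty)$. ∎

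### A.3 Ties along segments

**Lemma 4.** *Assume Independence, and let $\mu_t=(1-t)\mu+t\nu$. If $\mu\sim\mu_t$ for all small $t>0$, then $\mu\sim\mu_t$ for all $t<1$.*

*Proof.* If $\mu\sim\mu_t$, mixing both sides with $\nu$ gives $\mu_t\sim\mu_{1-(1-t)^2}$. Every value in $(0,1)$ is reached from an arbitrarily small $t$ by iterating this map. ∎

## Appendix B. Proofs for the constructions

### B.1 Proof of Lemma 1

Let $\mu\succeq\nu$. Consider an MDP whose first step pays $c$. With probability $t$ it leads to a choice between the reward laws $\mu$ and $\nu$, and otherwise to the reward law $\rho$. Recursion (1) may choose $\mu$. Its optimality gives Independence for $c=0$ and Translation for $t=1$.

Conversely, Independence and transitivity allow any finite family of comparisons to be mixed, by replacing one component at a time. Convolution is a mixture of translations, so it also preserves $\succeq$. Backward induction on $h$ concludes. ∎

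### B.2 Proof of Proposition 1

We check the conditions of Lemma 1. Since $f_k(\cdot+c)-e^{\lambda_kc}f_k\in E_k$, translation preserves matching and strict ladder comparisons. So does mixing with weight $t>0$. Both tie-breaking rules are translation invariant. It remains to show that they are total preorders on each class of matched laws, and that mixing preserves them.

**Tail rules.** By symmetry, consider the leximin version. If $\mu$ and $\nu$ are declared tied, then $\operatorname{supp}\nu\subset\operatorname{supp}\mu\cup X(\mu)$. By (X1) and (X2), $X(\nu)\subset X(\mu)$, and by symmetry the two are equal. Being tied thus means having the same cutoff and agreeing outside it, which is an equivalence relation.

Let $\mu<_{\rm lex}\kappa<_{\rm lex}\nu$ be matched, with $\mu$ and $\nu$ tied and with common cutoff $X$. Then $\kappa$ agrees with both outside $X$. If $y\in X$ is the first difference of $\mu$ and $\kappa$, then $\operatorname{supp}\kappa$ coincides with $\operatorname{supp}\mu\cup\{y\}$ on $(-\infty,y]$. Lemma 2(a), applied to both pairs, gives the counts required in (X3). So $X(\kappa)=X$, and $\kappa$ is tied with $\mu$.

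The tie classes are therefore intervals for $<_{\rm lex}$, and the rule is a total preorder. Mixing preserves $<_{\rm lex}$ and first differences, and it can only enlarge cutoffs. This gives Independence.

**Gauss rules.** These are total preorders by definition. By Lemma 2(a), of two distinct matched laws, one has more than $n/2$ atoms, so its value of $\beta$ is zero before and after mixing. The other has at least $n/2$ atoms, so mixing either keeps its support or sets its value to zero. A weak comparison is preserved in both cases. ∎

## Appendix C. Proof of the main results

Proposition 1 gives sufficiency in Theorem 1. For necessity, fix a Borel preference satisfying Independence and Translation. The list in the theorem is stable under reversing the preference and reflecting the line, so we may do either.

### C.1 Comparisons against a background

Extend $\succeq$ to pairs of nonnegative measures of equal mass by normalizing, with $0\sim0$. Independence says that adding a common nonnegative measure preserves $\succeq$.

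For a finite set $F$, let $1_F=\sum_{x\in F}\delta_x$, and let $\mathcal M_F$ be the cone of signed measures that are nonnegative outside $F$. For $a,b\in\mathcal M_F$ of equal mass, write

$$a\succeq_Fb\quad\text{if}\quad a+t1_F\succeq b+t1_F\ \text{ for all large }t.$$

It is enough that this hold for one $t$ making both sides nonnegative. Thus $\succeq_F$ is a total preorder at each mass level. It is preserved by positive scaling, by adding a common element of $\mathcal M_F$, by enlarging $F$, and by translating $a,b,F$ together. In particular, weak comparisons can be summed.

For $a,b\in V_1$, write $a\succeq_\infty b$ if $a\succeq_Fb$ for some $F$ containing both supports. This is a translation-invariant total preorder on the vector space $V_1$, compatible with addition and positive scaling. For laws $\mu$ and $\nu$,

$$\mu-\nu\succ_\infty0\ \Longrightarrow\ \mu\succ\nu, \tag{3}$$

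because $\nu\succeq\mu$ implies $\nu-\mu\succeq_\infty0$.

As a condition on the atoms and masses of $a,b$ and the points of $F$, the relation $a\succeq_Fb$ is Borel. Hence $\succeq_\infty$ is analytic. Every set to which we apply Appendix A.2 below is a countable Boolean combination of analytic sets, and so is measurable.

### C.2 Extracting the ladder

Call $d\in V_1$ *null* if $d\sim_\infty0$. Let $|d|$ denote $d$ if $d\succeq_\infty0$, and $-d$ otherwise. For $w\succ_\infty0$, write $d=O(w)$ if $|d|\preceq_\infty mw$ for some integer $m\geq1$, and $d=o(w)$ if $m|d|\preceq_\infty w$ for all such $m$. Both conditions define vector subspaces.

If $d=O(w)$, then $[d:w]=\sup\{r\in\mathbb Q:d\succeq_\infty rw\}$ is the unique real number such that $d-[d:w]\,w=o(w)$. It is linear in $d$, and $[d:w]>0$ implies $d\succ_\infty0$.

For $w\succ_\infty0$, the set $P_w=\{c:\tau_cw=O(w)\}$ is a semigroup. Comparing $w$ with $\tau_cw$ shows that $P_w\cup-P_w=\mathbb R$. Call $w$ *tame* if $P_w=\mathbb R$, and *wild* otherwise. For a wild $w$, Lemma 3(b) shows that $P_w$ is a half-line.

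If $P_w=[0,\infty)$, then $\tau_cw=o(w)$ for all $c>0$. Consequently, for any nonzero signed measure $a$ with smallest atom $x$,

$$a*w=a\{x\}\,\tau_xw+o(\tau_xw). \tag{4}$$

If $P_w=(-\infty,0]$, the same holds with the largest atom.

**Lemma 5.** *If $v$ is tame and $w$ is wild, then $w=o(v)$.*

*Proof.* The measure $v*w$ is a linear combination of translates of $v$, so it is $O(v)$. By (4), some translate of $w$ is $O(v)$. Since $v$ is tame, every translate of $w$ is $O(v)$. Finally, $w=o(\tau_cw)$ for a suitable $c$. ∎

**Lemma 6.** *Let $\lambda_1,\dots,\lambda_{k-1}$ be given. If $V_k$ contains a tame element, there is a pair $(\lambda_k,\varepsilon_k)$ such that every $d\in V_k$ with $\varepsilon_kd(f_k)>0$ satisfies $d\succ_\infty0$.*

*Proof.* **A dominant element.** Let $v\in V_k$ be tame. Fix a set $B$ of $k$ points, write $e=e_B$, and put

$$w(x)=v+\sum_{b\in B}\big(|e(b+x)|+|e(b-x)|\big)\in V_k.$$

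As $w(x)\succeq_\infty v$, Lemma 5 shows that $w(x)$ is tame. Applying (2) to $\tau_ye(z)$ gives

$$e(z+y)=\tau_ye(z)+\sum_{b\in B}u_b(z)\,e(b+y).$$

Take $z\in B+x$, and then do the same with $(-x,-y)$ in place of $(x,y)$. This yields $w(x+y)=O(w(x)+w(y))$. Also $w(-x)=w(x)$.

Each $G_y=\{x:w(x)=O(w(y))\}$ is therefore a subgroup of $\mathbb R$. For all $x,y$, either $x\in G_y$ or $y\in G_x$. By Lemma 3(a), some $G_y$ has positive measure, so it equals $\mathbb R$ by Steinhaus' theorem. Set $w=w(y)$. Every $e(x)$ is then $O(w)$, and by (2) so is every $d\in V_k$.

**Identifying the ratio.** The nonzero linear form $\ell(d)=[d:w]$ on $V_k$ equals $d(g)$, where $g(x)=\ell(e(x))$ is measurable. Translating the relation $d-\ell(d)w=o(w)$, and using that $w$ is tame, gives $\ell(\tau_cd)=\ell(\tau_cw)\,\ell(d)$. So the function $g(\cdot+c)-\ell(\tau_cw)\,g$ is annihilated by every $e(x)$, which means that it lies in $E_k$.

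Since $\ell\ne0$, we have $g\notin E_k$. Thus $W=E_k\oplus\mathbb Rg$ is a translation-invariant space of measurable functions, of dimension $k+1$. Evaluating at $k+1$ suitable points shows that translations act on $W$ through a measurable homomorphism into $GL(W)$. It has the form $c\mapsto e^{cD}$, so the elements of $W$ are smooth and $D$ is differentiation.

As $D$ preserves $E_k$, its characteristic polynomial is $(z-\lambda_k)\prod_{j<k}(z-\lambda_j)$ for some real $\lambda_k$. The Cayley–Hamilton theorem gives $W=E_{k+1}$. Hence $\ell(d)=\alpha\,d(f_k)$ on $V_k$ for some $\alpha\ne0$, and we take $\varepsilon_k=\operatorname{sign}\alpha$. ∎

Apply Lemma 6 for $k=1,2,\dots$ for as long as possible. By (3), the preference follows the resulting ladder. If the process never stops, we are in case 1 of the theorem. Otherwise it stops at some $V_n$ containing no tame element.

Suppose that $V_n$ contains a wild $w$, say with $P_w=[0,\infty)$, and let $d\in V_n$ be nonzero. By (4), $d*w$ is not null. It is a combination of translates of $d$, so $d$ is not null either.

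Assume $d\succ_\infty0$, so that $d$ is wild. Apply (4) to each factor of $d*w$. This shows that $|d*w|$ lies within constant factors of a translate of $w$, and also of a translate of $d$. Hence $P_d=P_w$. By (4) again, the sign of $d*w$ for $\succeq_\infty$ is both the sign of the first atom of $d$ and the sign of the first atom of $w$.

So the first atom decides the sign of every nonzero element of $V_n$, always in the same way. By (3), matched laws are ranked by a tail rule with empty cutoff.

**From now on, $n$ is finite and every element of $V_n$ is null.**

### C.3 Blind zones

For finite sets $B\subset F$ with $|B|=n$, define the *zone*

$$Z(B,F)=\{x:e_B(x)\sim_F0\}.$$

Zones are Borel, contain $B$ and increase with $F$. Their translates are zones. For fixed $B$ they cover $\mathbb R$, because each $e_B(x)$ is null.

**Lemma 7.** *Let $Z=Z(B,F)$.*

*(a) Every $d\in V_n\cap\mathcal M_F$ carried by $Z$ satisfies $d\sim_F0$.*

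*(b) For finite $T\subset Z$, the relations $\succeq_{F\cup T}$ and $\succeq_F$ agree on $\mathcal M_F$.*

*(c) If $B'\subset Z$ has $n$ points, then $Z=Z(B',F\cup B')$.*

*(d) Two zones with $n$ common points are nested.*

*Proof.* (a) We show that each term of (2) is $\sim_F0$. This is clear for positive coefficients. A negative coefficient occurs only at some $x\in F$. There $-e_B(x)\in\mathcal M_F$, and adding it to $e_B(x)\sim_F0$ gives $-e_B(x)\sim_F0$.

(b) The measure $e=\sum_{x\in T}e_B(x)$ satisfies $e\sim_F0$ and agrees with $1_{F\cup T}$ outside $F$. If $a\succeq_{F\cup T}b$, then for large $t$ we get $a\sim_Fa+te\succeq_Fb+te\sim_Fb$. The converse follows by enlarging $F$.

(c) Let $F'=F\cup B'$. By (b), $Z(B,F')=Z$. The difference $e_B(x)-e_{B'}(x)\in V_n$ is carried by $B\cup B'\subset F'\cap Z$. By (a), $e_B(x)\sim_{F'}e_{B'}(x)$ for every $x$.

(d) By (c), we may write the two zones as $Z(B,F)$ and $Z(B,F')$ with the same $B$. Suppose that $x$ belongs only to the first and $y$ only to the second. Put $a=e_B(x)$ and $b=e_B(y)$, both in $\mathcal M_B$. Then

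$$a\sim_F0,\qquad b\not\sim_F0,\qquad a\not\sim_{F'}0,\qquad b\sim_{F'}0.$$

Up to reversing the preference, $b\succ_F0$.

- If $a\succ_{F'}0$, then $b\succ_Fa$ and $a\succ_{F'}b$.
- If $a\prec_{F'}0$, then $a+b\succ_F0$ and $a+b\prec_{F'}0$.

Both cases are impossible, because $\succeq_B$ is total and each of its weak comparisons passes to both $F$ and $F'$. ∎

**Lemma 8.** *Some zone is a half-line or the whole line.*

*Proof.* Fix $B$. Let $R$ be the set of pairs $(x,y)$ such that every $Z(B,F)$ containing $y$ contains $x$. Its complement is analytic. By Lemmas 7(d) and 3(a), the section of $R$ at some $y$ has positive measure. A zone $Z=Z(B,F)$ containing $y$ contains this section.

For small $|c|$, the set $Z\cap(Z+c)$ has positive measure, so $Z$ and $Z+c$ are nested. Consider the semigroup $P=\{c:Z+c\subset Z\}$, whose complement is analytic. The set $P\cup-P$ contains a neighborhood of $0$ and is stable under integer multiples, so it is $\mathbb R$. By Lemma 3(b), $P$ contains $[0,\infty)$ or $(-\infty,0]$. ∎

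### C.4 A half-line forces a tail rule

After a reflection and a translation, let $Z=Z(B,F)$ satisfy $(0,\infty)\subset Z\subset[0,\infty)$.

**Step 1: correcting the moments far to the right.** For a nonnegative measure $\mu$ of any mass, put $e^c(\mu)=\sum_x\mu\{x\}e_{B+c}(x)$. Write $\mu\succeq^c\nu$ if $e^c(\mu)\succeq_{F+c}e^c(\nu)$. This is a total preorder on all nonnegative measures, preserved by sums and positive scaling. Moreover, $\delta_x\sim^c0$ if and only if $x\in Z+c$.

If $c'$ is so large that $F+c'\subset Z+c$, then $\mu\succeq^{c'}\nu$ implies $\mu\succeq^c\nu$. Indeed, with $F'=(F+c)\cup(F+c')$, Lemma 7(a) gives

$$e^c(\mu)\sim_{F'}e^{c'}(\mu)\succeq_{F'}e^{c'}(\nu)\sim_{F'}e^c(\nu),$$

and Lemma 7(b) replaces $F'$ by $F+c$ in the comparison of the outer terms.

Write $\mu\succeq^*\nu$ if $\mu\succeq^c\nu$ for all $c$. This preorder is total, since one of the two directions holds for arbitrarily large $c$. It is preserved by sums, positive scaling and translation. For matched laws, (2) shows that $e^c(\mu)-\mu=e^c(\nu)-\nu$, a measure carried by $B+c$. Hence

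$$\mu,\nu\text{ matched and }\mu\succeq\nu\ \Longrightarrow\ \mu\succeq^*\nu. \tag{5}$$

**Step 2: the order is lexicographic up to ties.** Since $0\notin Z+1$, we have $\delta_0\not\sim^*0$. Up to reversing the preference, $\delta_0\succ^*0$. Then $\rho\succeq^*0$ for every nonnegative $\rho$.

We claim that $\delta_0\succ^*t\delta_y$ for all $t,y>0$. Otherwise, iterating gives $t^k\delta_{ky}\succeq^*\delta_0\succeq^*0$ for all $k$. For $ky>1$ we have $t^k\delta_{ky}\sim^10$. This gives $\delta_0\sim^10$, which is false.

It follows that $r\delta_x\succ^*\rho$ whenever $r>0$ and $\rho$ is carried by $(x,\infty)$. Indeed, choose $y$ strictly between $x$ and the smallest atom of $\rho$. If $\rho$ has $m$ atoms, then $\rho\preceq^*m\delta_y\prec^*r\delta_x$.

By (5), of two matched laws with different minima, the one with the smaller minimum is strictly preferred. Now let $\mu>_{\rm lex}\nu$ be matched. Apply this conclusion to the positive and negative parts of $\mu-\nu$, and add back $\mu\wedge\nu$. We obtain $\mu\succeq\nu$.

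Thus tied laws have the same minimum, and within each class of matched laws the tie classes are intervals for $<_{\rm lex}$. It remains to describe these ties by a cutoff.

**Step 3: defining the cutoff.** Let $X(\mu)$ be the set of $x$ such that $\mu$ is tied with a law differing from it somewhere in $(-\infty,x]$. Tied laws are matched, since the preference follows the ladder. By Step 2, $X(\mu)$ is empty or a right half-line contained in $[\min\operatorname{supp}\mu,\infty)$.

If $\operatorname{supp}\mu\subset\operatorname{supp}\kappa$, write $\kappa=t\mu+\rho$ with $t>0$ and $\rho$ nonnegative. A tie $\mu\sim\mu'$ gives a tie $\kappa\sim t\mu'+\rho$ with the same first difference, so $X(\mu)\subset X(\kappa)$. Hence $X$ depends only on the support and satisfies (X1).

The map $X$ is also constant on tie classes. Indeed, if $\mu\sim\mu'$ differ somewhere in $(-\infty,x]$, any law tied with them differs there from at least one of the two.

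We now show that matched laws $\mu\ne\nu$ with first difference $x$ are tied if and only if $x\in X(\mu)\cap X(\nu)$. Necessity holds by definition. Conversely, take $\mu'\sim\mu$ with first difference $z\le x$, and put $\bar\mu=(\mu+\mu')/2\sim\mu$. For small $t$, the law $(1-t)\bar\mu+t\nu$ agrees with $\mu$ below $z$, and its mass at $z$ lies strictly between $\mu\{z\}$ and $\mu'\{z\}$. It is therefore tied with $\mu$. By Independence it is also tied with $(1-t)\mu+t\nu$. Lemma 4 gives $\mu\sim(\mu+\nu)/2$. The same argument applies to $\nu$, so $\mu\sim\nu$.

**Step 4: property (X2).** Let $y\in X(\mu)$, witnessed by $\mu'\sim\mu$ with first difference $z\le y$, and let $\bar\mu$ be their midpoint. By Lemma 2, $\mu'-\mu$ has a set $B'$ of $n$ atoms to the right of $z$. All of them are charged by $\bar\mu$. For small $t>0$, the law $\bar\mu+te_{B'}(y)$ lies between $\mu$ and $\mu'$ for $<_{\rm lex}$, so it is tied with $\mu$ and has the same cutoff. Its support contains $\operatorname{supp}\mu\cup\{y\}$. With (X1), this proves (X2).

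**Step 5: property (X3).** Let $S,y,T$ be as in (X3), write $X=X(S)$, and let $\kappa$ have support $T$. Apply Lemma 2(b) to $\kappa$ twice, with $A=S\cap(y,\infty)$.

- Take the even-indexed $z_i$ to be the $\lfloor n/2\rfloor+1$ smallest points of $T\cap X$. Then $z_0\le y$, and we obtain $\kappa^-<_{\rm lex}\kappa$.
- Take the $\lceil n/2\rceil$ odd-indexed $z_i$ in $T\cap\operatorname{int}X$, and take $z_0\in X$ with $z_0\le y$ and $z_0<z_1$. We obtain $\kappa^+>_{\rm lex}\kappa$.

The supports of $\kappa^\pm$ lie between $S$ and $S\cup X$, so $X(\kappa^\pm)=X$ by (X2). These two laws agree outside $X$, so they are tied by Step 3. Then $\kappa$ is tied with them, and $X(T)=X$.

We are in case 2 of the theorem.

### C.5 The whole line forces a Gauss rule

Suppose that $Z(B,F)=\mathbb R$. Call a law *saturated* if its support contains a translate of $F$.

Let $\sigma$ be saturated, with support $S$, and let $\nu$ be matched with it. Lemma 7(a) gives $\nu-\sigma\sim_S0$. Since $\sigma$ dominates a positive multiple of $1_S$, this implies $\sigma\sim(1-t)\sigma+t\nu$ for all small $t$. By Lemma 4, $\sigma\sim(\sigma+\nu)/2$. In particular, matched saturated laws are tied.

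By Lemma 2(b), a law $\mu$ with at least $n/2$ atoms is matched with a saturated law $\sigma$. Define $\beta(\mu)$ to be $1$, $0$ or $-1$ according as $\mu\succ\sigma$, $\mu\sim\sigma$ or $\mu\prec\sigma$. This does not depend on $\sigma$, is translation invariant, and vanishes on saturated laws. It has two further properties.

- **(G1)** *If $\operatorname{supp}\mu\subset\operatorname{supp}\kappa$, then $\beta(\kappa)\in\{0,\beta(\mu)\}$.* Write $\kappa=t\mu+\rho$ with $t>0$ and $\rho$ nonnegative, and compare $\kappa$ with the saturated law $t\sigma+\rho$. In particular, $\beta$ depends only on the support.
- **(G2)** *If matched laws have supports $S,T$ with $\beta(S)=\beta(T)$, then $\beta(S\cup T)=\beta(S)$.* By Independence, their midpoint is ranked between them.

We claim that $\beta(S)=0$ when $|S|>n/2$. Suppose instead that $\beta(S)=\epsilon\ne0$.

For small $c>0$, the sets $S$ and $S+c$ interlace. Let $C$ consist of the first $n+1$ points of their union, and take a nonzero $d\in V_n$ carried by $C$. Its signs alternate, so its positive and negative parts normalize to matched laws, one carried by $S$ and the other by $S+c$. Each has at least $n/2$ atoms. By (G1), both have value $\epsilon$. By (G2), $\beta(C)=\epsilon$.

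Choose $B'\subset C$ with $n$ points. Put $\phi=(f_0,\dots,f_{n-1})$ and $q=\sum_{b\in B'}\phi(b)$. By continuity, there is $\eta>0$ such that $q$ has positive coordinates in the basis $\phi(B'+c)$ whenever $|c|<\eta$.

For such $c$ and any finite $T\supset B'$, the vector $q$ is a combination of all the vectors of $\phi(T+c)$ with positive coefficients: it suffices to give the additional points small weights. The same holds for $c=0$, so $T$ and $T+c$ are the supports of matched laws. By (G2),

$$\beta(T)=\epsilon\ \Longrightarrow\ \beta\big(T\cup(T+c)\big)=\epsilon\qquad(T\supset B',\ |c|<\eta).$$

The bound $\eta$ does not depend on $T$. Starting from $C$, we obtain

$$\beta\big(C+\{0,c_1\}+\dots+\{0,c_m\}\big)=\epsilon\qquad\text{whenever all }|c_i|<\eta.$$

For large $N$, let the $c_i$ consist of $N$ copies of $x/N$ for each $x\in F$. The resulting set contains a translate of $F$, so its value is $0$. This contradiction proves the claim.

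Matched laws with more than $n/2$ atoms are therefore tied. By Lemma 2(a), each class contains at most one other law. If that law has fewer than $n/2$ atoms, it is alone in its class, and we set $\beta=0$ on its support. Matched laws are thus ranked by $\beta$, which is case 3. This completes the proof of Theorem 1. ∎

### C.6 Proofs of the corollaries

*Corollary 1.* The listed functionals induce preferences covered by Proposition 1. Conversely, apply Theorem 1 to the preference induced by $\Phi$.

- If $n\ge2$, put $\lambda=\lambda_1$.
- If $n=1$ with a tail rule, put $\lambda=-\infty$ or $+\infty$ according to the tail.
- If $n=1$ with a Gauss rule, then $\Phi$ is constant.

In the first two cases, after replacing $\Phi$ by $-\Phi$ if necessary, $U_\lambda(\mu)>U_\lambda(\nu)$ implies $\Phi(\mu)>\Phi(\nu)$. Suppose that $U_\lambda(\mu)=U_\lambda(\nu)$ and $\Phi(\mu)>\Phi(\nu)$. The intervals $(\Phi(\tau_c\nu),\Phi(\tau_c\mu))$, for $c\in\mathbb R$, are nonempty by Translation. They are pairwise disjoint because $U_\lambda\circ\tau_c=U_\lambda+c$. An uncountable family of such intervals cannot exist, so $\Phi$ is a function of $U_\lambda$. ∎

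*Corollary 2.* Under strict independence, $\mu-\nu\succeq_\infty0$ is equivalent to $\mu\succeq\nu$. Appendix C.2 then leaves three possibilities: an infinite ladder, a finite ladder followed by a tail rule with empty cutoff, or a finite ladder with all matched laws tied. Conversely, each of these compares $\mu$ and $\nu$ through the direction of $\mu-\nu$ alone, so it satisfies strict independence. ∎
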